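\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Exact Power Asymptotics of Kernel Two-sample Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
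\maketitle

\begin{abstract}
The paper determines the type II error of the kernel Maximum Mean Discrepancy (MMD)
two-sample test up to a factor $1+o(1)$. One formula, which contains a Fredholm
determinant, covers the whole range $\|p-q\|\sqrt n\to\infty$ in which the test is
consistent, including fixed alternatives. It applies to anisotropic kernels with a finite
reference set without any smoothness of the densities, and to kernels of infinite rank
under an approximation condition. For Mat\'ern kernels on $[0,1]^d$, positive densities
with more than $d/2$ derivatives suffice. For all continuous kernels and all pairs of
distributions on a compact set we also prove finite-sample upper and lower bounds.
They identify the first two terms of the logarithm of the error whenever the error
exponent is finite.
\end{abstract}

\section{Introduction}

We ask how often the kernel MMD test fails to tell two distributions apart. The data are
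independent samples $X_1,\dots,X_{n_1}\sim p$ and $Y_1,\dots,Y_{n_2}\sim q$ in a compact
set $\Omega\subset\R^d$, and $n=n_1+n_2$. The test rejects $p=q$ when the squared
empirical MMD $T_n$ is large. We write $T$ for the population value of $T_n$ and
$\pi_n(q)$ for the power at level $\alpha$.

Cheng, Cloninger and Coifman \cite{CCC} introduced MMD statistics built from anisotropic
kernels and analyzed their power along $q=p+\tau g$, $0\le\tau\le1$. For a direction $g$
that the kernel can see, their Theorems 3.6 and 3.7 give the limit of $\pi_n(q)$ when
$\tau\sqrt n$ converges, consistency when $\tau\sqrt n\to\infty$, and a finite-sample
bound of the form
\begin{equation}\label{eq:old}
1-\pi_n(q)=O\big(1/(n\tau^2)\big).
\end{equation}
Exponential bounds are now available, and for a characteristic kernel and a fixed
alternative the exponent itself is known \cite{Zhu}. This determines $1-\pi_n(q)$ up to a
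factor $e^{o(n)}$.

Our main result, Theorem \ref{thm:main}, determines it up to a factor $1+o(1)$:
\begin{equation}\label{eq:intro}
1-\pi_n(q)=(1+o(1))\,
\frac{\exp(\lambda t_n/2-J_\lambda)}{\sqrt{2\pi\sigma_\lambda^2\,\det(I+\lambda\Sigma_\lambda)}}
\qquad\text{whenever } nT\to\infty .
\end{equation}
Here $t_n$ is the normalized threshold, $J_\lambda$ is the value of a concave maximization
problem in the reproducing kernel Hilbert space (RKHS), $\Sigma_\lambda$ and
$\sigma_\lambda$ are computed from its maximizer, and $\lambda$ solves a scalar equation.
The theorem needs a regularity assumption, which we verify for the finite reference set
kernels of \cite{CCC}, for Mat\'ern and Gaussian kernels with smooth densities, and for
kernels with arbitrary spectrum when the log-likelihood ratio lies in the RKHS.

Without that assumption, Theorem \ref{thm:finite} replaces \eqref{eq:old} by finite-sample
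upper and lower bounds with explicit constants. They hold for every pair $p,q$ and every
ratio of sample sizes, and they give the second-order term of $\log(1-\pi_n(q))$
(Corollary \ref{cor:second}).

We first sketch the argument and review earlier work. Section \ref{sec:setup} defines the
quantities in \eqref{eq:intro}, and Section \ref{sec:power} states the results. Section
\ref{sec:perm} treats permutation thresholds, and Section \ref{sec:app} treats specific
kernels. Proofs are in the appendices.

\subsection{Main Idea}

A type II error occurs when a sum of independent vectors in the RKHS falls in a ball that
is far from its mean and has the size of its fluctuations. We tilt both samples so that
the mean moves into the ball. The likelihood ratio then becomes a Gaussian weight
$e^{-\|W\|^2/2}$, where $W$ is the centered and rescaled sum, times a function of one
scalar. Two difficulties remain.

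The expectation of the weight is very small, in general smaller than any power of $n$, so a
central limit theorem with additive error says nothing about it. We compare it with a
Gaussian determinant in relative terms, with an error that depends only on the size of the
summands and on an effective dimension (Lemma \ref{lem:det}).

The second difficulty is that we need a local limit theorem for a quadratic function of $W$
under this weight. We set aside a block of summands that is short enough to be invisible
to the quadratic term, and long enough that its linear contribution hides the fluctuations
of $\|W\|^2$. A one-dimensional local limit theorem for the block produces a second
Gaussian weight. The problem is then again covered by Lemma \ref{lem:det}, with one more
coordinate.

\subsection{Related Work}

The MMD test and its first concentration bounds are due to Gretton et al.\ \cite{Gretton}.
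Finite-sample guarantees with exponentially small error are given for permutation tests in
\cite{KimSchrab,Chatalic}, see also the survey \cite{Schrab}, and for manifold data in
\cite{ChengXie}. These results aim at separation rates. They bound the error from above
and do not identify it at a given alternative.

The closest results are the following two. Zhu, Chen, Chen and Yang \cite{Zhu} found the
limit of $n^{-1}\log$ of the type II error for fixed $p,q$ and characteristic kernels, and
showed that no test has a better exponent. Harsha, Ravi and Koch \cite{Harsha} found the
next term, of order $\sqrt n$, for tests based on invariant divergences on a finite
alphabet. They note that the MMD is not such a divergence, and they leave both
non-invariant divergences and infinite alphabets open. Corollary \ref{cor:second} gives
this term for the MMD, and Theorem \ref{thm:main} gives all terms that do not tend to zero.

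Formula \eqref{eq:intro} is of Bahadur--Rao type \cite{BR}. Exponential tilting for convex
sets is classical \cite{Csiszar,Kuelbs,EK}, and we use it in Theorem \ref{thm:finite}.
The precise estimates of \cite{Kuelbs,EK} concern dilations of a fixed convex set, whereas
our ball is negligible compared with its distance from the mean. Exact asymptotics in that
geometry are known for Gaussian measures \cite{KLL}, and for lower tails of series with
independent terms \cite{Lifshits}. The coordinates of the MMD statistic are neither
Gaussian nor independent. For saddlepoint approximation of densities in growing finite
dimension see \cite{Katsevich}.

Lemma \ref{lem:det} borrows two ideas from statistical mechanics: the comparison of a
sine-Gordon integral with its Gaussian approximation, as in Debye--H\"uckel theory
\cite{Kennedy}, and Mermin's integration by parts \cite{Mermin}. The one-dimensional local
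limit argument is Stone's \cite{Stone}. The localization of the maximizer is in the spirit
of \cite{Bach}.

\section{MMD Test Statistics and Tilted Witness Functions}\label{sec:setup}

\subsection{Kernel MMD statistics}

The following is in force throughout. It is implied by Assumption 1 of \cite{CCC}.

\begin{assumption}\label{as:kernel}
The kernel $k$ on $\Omega\times\Omega$ is continuous and positive semi-definite, and
$k(x,x)\le1$.
\end{assumption}

Let $\cH$ be the RKHS of $k$, with norm $\|\cdot\|$, and let $\phi(x)=k(x,\cdot)$. For a
distribution $P$, let $\mu_P$ and $C_P$ be the mean and the covariance operator of $\phi$
under $P$. Then $\tr C_P\le1$ and $T=\|\mu_p-\mu_q\|^2$. Put
\[
\rho_i=\frac{n_i}{n},\qquad m=\frac{n_1n_2}{n},\qquad
S=\sqrt m\int\phi\,d(\hat p-\hat q),\qquad
\beta_n(t)=\Pr[\|S\|^2\le t],
\]
where $\hat p,\hat q$ are the empirical measures. Thus $\|S\|^2=mT_n$.

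Let $t_{n,\alpha}$ be the smallest threshold for $mT_n$ that has level $\alpha\in(0,1)$
when $q=p$. The power, as defined in \cite{CCC}, satisfies
\[
1-\pi_n(q)=\beta_n(t_{n,\alpha}).
\]
Let $t_\alpha(P)$ be the $(1-\alpha)$-quantile of the squared norm of a centered Gaussian
vector with covariance $C_P$. If $C_p\ne0$, the central limit theorem in $\cH$ gives
$t_{n,\alpha}\to t_\alpha(p)\in(0,\infty)$; see \cite[Theorem 3.4]{CCC}. We state our
results for general thresholds.

\subsection{Tilted witness functions}

For $f\in C(\Omega)$ define probability measures $p_f\propto e^{-\rho_2f}p$ and
$q_f\propto e^{\rho_1f}q$, and
\[
\cD(f)=-\frac1{\rho_2}\log\E_pe^{-\rho_2f}-\frac1{\rho_1}\log\E_qe^{\rho_1f},
\qquad D=\sup_{f\in\cH}\cD(f).
\]
This is the functional in the variational formula for R\'enyi divergences \cite{Birrell}.
Write $\E_f$ and $\Pr_f$ when the samples are drawn from $p_f$ and $q_f$. For every event
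$E$,
\begin{equation}\label{eq:tilt}
\Pr[E]=e^{-m\cD(f)}\,\E_f\Big[e^{m\int f\,d(\hat p-\hat q)}\one_E\Big],
\end{equation}
and the inner exponent equals $\sqrt m\ip fS$ if $f\in\cH$.

The first two derivatives of $\cD$ at $f$ in a direction $w$ are $\E_{p_f}w-\E_{q_f}w$ and
$-\rho_2\Var_{p_f}w-\rho_1\Var_{q_f}w$. Hence $\cD$ is concave, and on $\cH$
\begin{equation}\label{eq:grad}
\sqrt m\,\nabla\cD(f)=\E_fS,\qquad
-\nabla^2\cD(f)=\Sigma(f):=\rho_2C_{p_f}+\rho_1C_{q_f}\preceq I .
\end{equation}
The operator $\Sigma(f)$ is the covariance of $S$ under $\Pr_f$.

For $\lambda>0$, the \emph{tilted witness function} $f_\lambda$ is the unique maximizer in
\[
J_\lambda=m\max_{f\in\cH}\Big\{\cD(f)-\frac{\|f\|^2}{2\lambda}\Big\}.
\]
It satisfies $f_\lambda=\lambda\nabla\cD(f_\lambda)$, so $f_\lambda/\lambda$ tends to the
usual witness function $\mu_p-\mu_q$ as $\lambda\to0$. Finally, set
\[
\Sigma_\lambda=\Sigma(f_\lambda),\qquad
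N_\lambda=\tr\big[\lambda\Sigma_\lambda(I+\lambda\Sigma_\lambda)^{-1}\big],\qquad
\sigma_\lambda^2=m\ip{f_\lambda}{\Sigma_\lambda(I+\lambda\Sigma_\lambda)^{-1}f_\lambda}.
\]

\subsection{Size of the spectrum}

The determinants are controlled by a population version of the maximal information gain
\cite{Srinivas},
\[
\Gamma(\lambda)=\sup_P\log\det(I+\lambda C_P),
\]
where $P$ ranges over all distributions on $\Omega$. We have
\begin{equation}\label{eq:Gamma}
\tr\big[\lambda\Sigma(f)(I+\lambda\Sigma(f))^{-1}\big]\le\log\det(I+\lambda\Sigma(f))
\le\Gamma(\lambda),\qquad \Gamma(\lambda)=o(\lambda)\quad(\lambda\to\infty).
\end{equation}
The inequalities follow from $y/(1+y)\le\log(1+y)$ and
$\Sigma(f)\preceq C_{\rho_2p_f+\rho_1q_f}$. For the last claim, the compact set
$\phi(\Omega)$ lies within $\delta$ of a subspace of some finite dimension $K$, so
$\Gamma(\lambda)\le K\log(1+\lambda)+\delta^2\lambda$.

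\section{Analysis of Testing Power}\label{sec:power}

For the exact asymptotics, $k$ and $p$ are fixed, $q=q_n$ may depend on $n$, and
\begin{equation}\label{eq:regime}
\rho_1\text{ converges in }(0,1),\qquad t_n\text{ converges in }(0,\infty),\qquad nT\to\infty .
\end{equation}
For $q=p+\tau g$ with $g$ as in Assumption 2 of \cite{CCC}, the last condition is
$\tau\sqrt n\to\infty$.

\subsection{Assumption on the departure}

Write $\osc f=\max_\Omega f-\min_\Omega f$. A real random variable is \emph{non-lattice} if
it is not supported on an arithmetic progression. For $\cL\subset C(\Omega)$ define
\[
\cN(\lambda)=\sup_{0\ne f\in\cH}\frac{(\osc f)^2}{\Var_pf+\|f\|^2/\lambda},\qquad
\cK(\lambda)=\sup_{\ell\in\cL}\inf_{f\in\cH}\Big\{(\osc(\ell-f))^2+\frac{\|f\|^2}{\lambda}\Big\}.
\]
The first is a uniform effective dimension. The second measures how well $\cH$ approximates
$\cL$.

\begin{assumption}\label{as:dep}
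There are a compact set $\cL\subset C(\Omega)$ and, for large $n$, functions
$h_n=\varepsilon_n\ell_n$ with $\ell_n\in\cL$, $\varepsilon_n>0$ and
$\sup_n\varepsilon_n<\infty$, such that

(a) the tilts of $p$ and $q_n$ by $h_n$ have the same mean embedding;

(b) every $\ell\in\cL$ is non-lattice under $p$;

(c) $\cN(\lambda)\cK(\lambda)\to0$ as $\lambda\to\infty$.
\end{assumption}

For positive continuous densities, $h_n=\log(p/q_n)$ satisfies (a), because both tilts are
proportional to $p^{\rho_1}q_n^{\rho_2}$. Condition (c) is then a smoothness condition on
the log-likelihood ratio. Section \ref{sec:app} verifies the assumption in four settings.

\subsection{The determinant comparison}

The following estimate holds in any dimension and for any spectrum.

\begin{lemma}\label{lem:det}
Let $\xi_1,\dots,\xi_n$ be independent centered vectors in a separable Hilbert space, each
supported on a set of diameter at most $b$. Let $W=\sum_i\xi_i$ have covariance $\Sigma$,
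and put $N=\tr[\Sigma(I+\Sigma)^{-1}]$ and $\Delta=\det(I+\Sigma)^{-1/2}$.

(1) For every vector $w$, $\ \E e^{-\|W-w\|^2/2}\le\Delta\,e^{3b^2N/8}$.

(2) If $b^2N\le1/36$, then $\ |\Delta^{-1}\E e^{-\|W\|^2/2}-1|\le2b\sqrt N$.
\end{lemma}

\subsection{Exact asymptotics of the testing power}

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:regime} and Assumptions \ref{as:kernel} and \ref{as:dep} hold. For
all large $n$ the equation
\begin{equation}\label{eq:saddle}
\frac{m\|f_\lambda\|^2}{\lambda^2}+\frac{N_\lambda}{\lambda}=t_n
\end{equation}
has a solution $\lambda=\lambda_n>0$. For any choice of solutions, $\lambda_n\to\infty$ and
\begin{equation}\label{eq:main}
\beta_n(t_n)=(1+o(1))\,
\frac{\exp(\lambda t_n/2-J_\lambda)}{\sqrt{2\pi\sigma_\lambda^2\,\det(I+\lambda\Sigma_\lambda)}}.
\end{equation}
With $t_n=t_{n,\alpha}$ the left side is $1-\pi_n(q_n)$.
\end{theorem}

The theorem does not restrict the speed at which $nT$ grows. It covers moderate deviations
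($n^{-1/2}\ll\tau\ll1$) and large deviations (fixed $\tau$) together. In the remaining
range $\tau=O(n^{-1/2})$ the limiting power is given by \cite[Theorems 3.4 and 3.6]{CCC}.

\subsection{Non-asymptotic bounds of the testing power}

This subsection uses neither \eqref{eq:regime} nor Assumption \ref{as:dep}. For $r\ge0$ let
\[
\cI_n(r)=\sup_{f\in\cH}\big\{m\cD(f)-r\sqrt m\,\|f\|\big\}\in[0,\infty].
\]

\begin{theorem}\label{thm:finite}
Under Assumption \ref{as:kernel}, let $p,q,n_1,n_2$ be arbitrary, and let $r\ge0$ and
$\lambda>0$.

(1) We have
\[
\beta_n(r^2)\le e^{-\cI_n(r)}
\qquad\text{and}\qquad
\beta_n(r^2)\le
\frac{\exp\big(\lambda r^2/2-J_\lambda+3\lambda N_\lambda/(2m)\big)}{\sqrt{\det(I+\lambda\Sigma_\lambda)}}.
\]

(2) Put $\delta=\sqrt{(\Gamma(\lambda)+3)/\lambda}$. If $m\ge144\lambda\Gamma(\lambda)$ and
$r\ge2\delta$, then
\[
\beta_n(r^2)\ge\tfrac13\,e^{-\Gamma(\lambda)/2}\,e^{-\cI_n(r-2\delta)}.
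\]
\end{theorem}

By \eqref{eq:Gamma}, $\delta$ can be made arbitrarily small. For large $m$, the first bound
in (1) is therefore sharp up to a small change of radius and a factor that does not depend
on $p$, $q$, $n_1$ or $n_2$.

To compare with earlier bounds, note that \eqref{eq:grad} gives
$\cD(f)\ge\ip f{\mu_p-\mu_q}-\|f\|^2/2$. Restricting the supremum to multiples of the usual
witness function yields $\cI_n(r)\ge\frac12(\sqrt{mT}-r)_+^2$. McDiarmid's inequality gives
$\sqrt{t_{n,\alpha}}\le\sqrt{\tr C_p}+\sqrt{2\log(1/\alpha)}$. Hence
\begin{equation}\label{eq:crude}
1-\pi_n(q)\le\exp\Big\{-\tfrac12\Big(\sqrt{mT}-\sqrt{\tr C_p}-\sqrt{2\log(1/\alpha)}\Big)_+^2\Big\}.
\end{equation}
This special case is a bound of the kind found in \cite{Gretton,KimSchrab,Chatalic}. Using
all $f$ gives the correct exponent and the correct next term.

\begin{corollary}\label{cor:second}
Under Assumption \ref{as:kernel}, let $p,q,n_1,n_2$ vary in any way such that $D<\infty$ and
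$mT\to\infty$. If $t_n\to r^2$ with $r\in(0,\infty)$, then
\[
\log\beta_n(t_n)=-mD+(1+o(1))B_n(r),\qquad
B_n(r):=\inf_{f\in\cH}\big\{m(D-\cD(f))+r\sqrt m\|f\|\big\}\to\infty .
\]
If $p,q,\rho_1$ are fixed, then $B_n(r)=o(m)$ and
\[
B_n(r)/\sqrt m\to r\inf\{\|f\|:f\in\cH,\ \cD(f)=D\},\qquad\text{with }\inf\emptyset=\infty .
\]
\end{corollary}

H\"older's inequality gives $mD\le-n\log\int p^{\rho_1}q^{\rho_2}$, so $D$ is finite unless
$p$ and $q$ are mutually singular. Suppose that $\cH$ is dense in $C(\Omega)$ and that the
densities are positive and continuous. Then equality holds, and the first term is the
exponent of \cite{Zhu}. In this case the second term is of order $\sqrt n$ if and only if
$\log(p/q)$ agrees almost everywhere with an element of $\cH$ up to a constant.

\subsection{Comparison of kernels}

Fix $p,q,\rho_1$. The exponent $D$ depends on the set of functions $\cH$ and not on its
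norm. Consider a spectrally filtered kernel $\sum_{j\le K}w_j\psi_j(x)\psi_j(y)$ as in
\cite{CCC}. Changing the positive weights $w_j$ leaves $D$ unchanged, although it can make
$T$, and with it the exponent in \eqref{eq:crude}, arbitrarily small. Adding a mode or a
reference point cannot decrease $D$.

The weights enter at the next order, through the product $t_\alpha(p)\|f^*\|^2$, where $f^*$
is the maximizer of $\cD$ of least norm. Suppose that $f^*$ exists and is nonzero. If two
filters on the same modes give different products, then by Corollary \ref{cor:second} the
one with the smaller product has a type II error smaller by a factor $e^{(c+o(1))\sqrt n}$,
with $c>0$.

\section{Practical Considerations}\label{sec:perm}

The threshold $t_{n,\alpha}$ depends on $p$. The permutation test replaces it by the
$(1-\alpha)$-quantile $\hat t$ of $mT_n$ over all relabelings of the pooled sample.

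\begin{proposition}\label{prop:perm}
(1) Under Assumption \ref{as:kernel}, $\hat t\le\bar r^2$, where
$\bar r=\sqrt2+2\sqrt{\log(1/\alpha)}$. Hence Theorem \ref{thm:finite}(1) with $r=\bar r$
bounds the type II error of the permutation test.

(2) Under the hypotheses of Theorem \ref{thm:main}, suppose that
$\rho_1p_{h_n}+\rho_2q_{h_n}$ converges weakly to $\nu$. Then
\[
\log\Pr[mT_n\le\hat t\,]=-mD+(1+o(1))\,B_n\big(\sqrt{t_\alpha(\nu)}\big).
\]
\end{proposition}

Quantile bounds like the one in (1) are known \cite{KimSchrab}. For a fixed alternative
with $h_n=\log(p/q)$, the measure in (2) is $\nu\propto p^{\rho_1}q^{\rho_2}$. So the
threshold that governs the error is that of the geometric mixture, although a typical
pooled sample is close to $\rho_1p+\rho_2q$.

\section{Applications}\label{sec:app}

\subsection{Kernels and departures covered by the theorem}

\begin{proposition}\label{prop:examples}
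Under \eqref{eq:regime} and Assumption \ref{as:kernel}, Assumption \ref{as:dep} holds in
each of the following cases.

(1) $\cH$ is finite-dimensional and consists of restrictions of real-analytic functions on
$\R^d$, $p$ has a density, and the total variation distance between $p$ and $q_n$ is bounded
away from $1$.

(2) $\Omega$ is connected and is the support of $p$, and $q_n\propto e^{-\tau_n\ell}p$, with
$0<\tau_n\le1$ and a fixed non-constant $\ell\in\cH$.

(3) $\Omega=[0,1]^d$, $\cH$ is the Sobolev space $W^{s,2}(\Omega)$ with an equivalent norm,
$s>d/2$, and $q_n=p+\tau_ng$ with $0<\tau_n\le1$. Here $p$ and $p+g$ are distinct positive
densities in the H\"older class $C^\gamma(\Omega)$, and $\gamma>d/2$.

(4) $\Omega$, $p$ and $q_n$ are as in (3) with $\gamma>2d$, and
$k(x,y)=\exp\{-\frac12(x-y)^TA(x-y)\}$ with $A$ positive definite.
\end{proposition}

Case (2) places no condition on the spectrum. Case (3) includes the Mat\'ern and Laplace
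kernels. Since $\tau_n$ is arbitrary in (2)--(4), formula \eqref{eq:main} holds there
uniformly over $\tau\in[a_n/\sqrt n,1]$ for any $a_n\to\infty$.

\subsection{Anisotropic kernels with a finite reference set}

The kernels of \cite{CCC} are $k(x,y)=\int a(z,x)a(z,y)\,d\mu_R(z)$ and their spectrally
filtered versions. Here $a(z,\cdot)$ is a Gaussian function centered at the reference point
$z$, with its own covariance matrix. If the reference set is finite, $\cH$ lies in the span
of finitely many such functions, and case (1) applies. In particular it applies to every
family $p+\tau g$ in which $p+g$ is not singular to $p$. The formula then has a closed form.

\begin{corollary}\label{cor:rank}
In case (1) of Proposition \ref{prop:examples}, let
$\cH_0=\mathrm{span}\{\phi(x)-\phi(y):x,y\in\Omega\}$ and $K=\dim\cH_0$. The function $\cD$
has a unique maximizer $f^*$ in $\cH_0$. Put $\kappa=\sqrt m\|f^*\|$, $e=f^*/\|f^*\|$ and
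$r=\sqrt{t_n}$, and let $\Sigma_*$ be the restriction of $\Sigma(f^*)$ to $\cH_0$. Then
\[
\beta_n(t_n)=(1+o(1))\,\frac{(r/\kappa)^{K/2}}{\sqrt{2\pi r\kappa\det\Sigma_*}}\,
\exp\Big\{-mD+r\kappa-\frac{r^2}{2}\ip e{\Sigma_*^{-1}e}\Big\}.
\]
\end{corollary}

\section{Discussion and Remarks}

The type II error of the MMD test is governed by the tilted witness function, and the
spectrum of the kernel contributes a determinant. We close with the limits of the results.

{\bf Rough departures.} Assumption \ref{as:dep}(c) keeps $f_\lambda$ bounded and ensures
$\lambda N_\lambda=o(m\varepsilon_n^2)$. We do not know whether the smoothness thresholds in
Proposition \ref{prop:examples} are necessary. Below them we have only Theorem
\ref{thm:finite} and Corollary \ref{cor:second}.

{\bf Random thresholds.} For the permutation test we obtain two terms of the logarithm of
the error and not a relative error. Fluctuations of $\hat t$ of size $1/\lambda$ already
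affect the constant in \eqref{eq:main}. Tests that use a fixed number of random
permutations are not covered.

{\bf Varying kernels.} Theorem \ref{thm:main} treats a fixed kernel and gives no rate for
the $o(1)$ term. Theorem \ref{thm:finite} applies to kernels that change with $n$, and,
conditionally, to kernels estimated from independent data.

\begin{thebibliography}{99}\small
\bibitem{Bach} F. Bach. Self-concordant analysis for logistic regression.
\emph{Electron. J. Stat.} 4, 2010.
\bibitem{BR} R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean.
\emph{Ann. Math. Statist.} 31, 1960.
\bibitem{Birrell} J. Birrell, P. Dupuis, M. Katsoulakis, L. Rey-Bellet and J. Wang.
Variational representations and neural network estimation of R\'enyi divergences.
\emph{SIAM J. Math. Data Sci.} 3, 2021.
\bibitem{Chatalic} A. Chatalic, M. Letizia, N. Schreuder and L. Rosasco. A scalable
Nystr\"om-based kernel two-sample test with permutations. arXiv:2502.13570.
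\bibitem{CCC} X. Cheng, A. Cloninger and R. R. Coifman. Two-sample statistics based on
anisotropic kernels. arXiv:1709.05006.
\bibitem{ChengXie} X. Cheng and Y. Xie. Kernel two-sample tests for manifold data.
arXiv:2105.03425.
\bibitem{Csiszar} I. Csisz\'ar. Sanov property, generalized $I$-projection and a conditional
limit theorem. \emph{Ann. Probab.} 12, 1984.
\bibitem{EK} U. Einmahl and J. Kuelbs. Moderate deviation probabilities for open convex
sets: nonlogarithmic behavior. \emph{Ann. Probab.} 32, 2004.
\bibitem{GV} S. W. Graham and J. D. Vaaler. A class of extremal functions for the Fourier
transform. \emph{Trans. Amer. Math. Soc.} 265, 1981.
\bibitem{Gretton} A. Gretton, K. Borgwardt, M. Rasch, B. Sch\"olkopf and A. Smola. A kernel
two-sample test. \emph{J. Mach. Learn. Res.} 13, 2012.
\bibitem{Hajek} J. H\'ajek. Limiting distributions in simple random sampling from a finite
population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 5, 1960.
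\bibitem{Harsha} K. V. Harsha, J. Ravi and T. Koch. Second-order asymptotics of two-sample
tests. arXiv:2601.09196.
\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random
variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{Katsevich} A. Katsevich. Saddle point approximation and central limit theorem for
densities in high dimensions. arXiv:2510.21545.
\bibitem{Kennedy} T. Kennedy. Debye--H\"uckel theory for charge symmetric Coulomb systems.
\emph{Comm. Math. Phys.} 92, 1983.
\bibitem{KimSchrab} I. Kim and A. Schrab. Differentially private permutation tests.
arXiv:2310.19043.
\bibitem{Kuelbs} J. Kuelbs. Large deviation probabilities and dominating points for open
convex sets: nonlogarithmic behavior. \emph{Ann. Probab.} 28, 2000.
\bibitem{KLL} J. Kuelbs, W. V. Li and W. Linde. The Gaussian measure of shifted balls.
\emph{Probab. Theory Related Fields} 98, 1994.
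\bibitem{Lifshits} M. A. Lifshits. On the lower tail probabilities of some random series.
\emph{Ann. Probab.} 25, 1997.
\bibitem{Mermin} N. D. Mermin. Absence of ordering in certain classical systems.
\emph{J. Math. Phys.} 8, 1967.
\bibitem{Schrab} A. Schrab. A unified view of optimal kernel hypothesis testing.
arXiv:2503.07084.
\bibitem{Srinivas} N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process
optimization in the bandit setting: no regret and experimental design. \emph{ICML}, 2010.
\bibitem{Stone} C. Stone. A local limit theorem for nonlattice multi-dimensional
distribution functions. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem{Zhu} S. Zhu, B. Chen, Z. Chen and P. Yang. Asymptotically optimal one- and
two-sample testing with kernels. arXiv:1908.10037.
\end{thebibliography}

\appendix

\section{Proofs in Section \ref{sec:power}}

Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change between
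occurrences. We write $\chi(y)=e^{-y}\one\{y\ge0\}$, and $\varphi$ is the standard normal
density.

\subsection{Proof of Lemma \ref{lem:det}}

\begin{proof}
By projecting on the leading eigenvectors of $\Sigma$ and passing to the limit, we may
assume that the dimension is finite. Let $G$ be a standard Gaussian vector, $\Phi_i$ the
characteristic function of $\xi_i$, and $\Phi=\prod_i\Phi_i$. Then
\[
\E e^{-\|W-w\|^2/2}=\E\big[\Phi(G)e^{-i\ip Gw}\big].
\]
Let $\xi_i'$ be an independent copy of $\xi_i$, and define
\[
\nu=\frac12\sum_i\mathrm{Law}(\xi_i-\xi_i'),\qquad
\Psi(g)=\int(1-\cos\ip gx)\,d\nu(x).
\]
The measure $\nu$ is supported on $\{\|x\|\le b\}$, and $\int x\otimes x\,d\nu=\Sigma$. The
inequality $y\le e^{(y^2-1)/2}$, applied to each $y=|\Phi_i|$, gives $|\Phi|\le e^{-\Psi}$.

(1) It suffices to prove
\begin{equation}\label{eq:SG}
\E e^{-\Psi(G)}\le\Delta e^{3b^2N/8}.
\end{equation}
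For $0\le\theta\le1$, let $\E_\theta$ be the expectation under the density proportional to
$e^{-F}$, where $F(g)=\|g\|^2/2+\theta\Psi(g)$. Note that $\nabla^2F\preceq I+\theta\Sigma$.
Fix $x\ne0$ and put
\[
v=(I+\theta\Sigma)^{-1}x,\qquad a=\ip vx,\qquad y=\E_\theta\cos\ip gx.
\]
Integration by parts gives
\[
\E_\theta(\partial_vF)^2=\E_\theta\,\partial_v^2F\le a,\qquad
ay=\E_\theta[\sin\ip gx\,\partial_vF].
\]
Since $\E_\theta\sin^2\ip gx\le1-y^2$, Cauchy--Schwarz yields $a^2y^2\le a(1-y^2)$. Thus
$y\le(1+a)^{-1/2}$, and
\[
1-y\ge\frac a2-\frac{3a^2}8\ge\frac a2-\frac{3b^2}{8}\|v\|^2 .
\]
Integrating in $x$ against $\nu$,
\[
-\frac{d}{d\theta}\log\E e^{-\theta\Psi(G)}=\E_\theta\Psi
\ge\frac12\tr\big[\Sigma(I+\theta\Sigma)^{-1}\big]-\frac{3b^2}8\tr\big[\Sigma(I+\theta\Sigma)^{-2}\big].
\]
The integrals of the two traces over $[0,1]$ are $\log\det(I+\Sigma)$ and $N$. This proves
\eqref{eq:SG}.

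(2) Let $\Phi_0(g)=e^{-\ip g{\Sigma g}/2}$, so that $\Phi_0\le e^{-\Psi}$. Let
$K_j(g)=\sum_i\E\ip g{\xi_i}^j$. We claim that
\begin{equation}\label{eq:pointwise}
|\Phi-\Phi_0|\le\Phi_0\,(|K_3|/6+2K_4)+(e^{-\Psi}-\Phi_0).
\end{equation}
If $K_4>1$, this follows from $|\Phi|\le e^{-\Psi}$. If $K_4\le1$, then
$|\Phi_i-1|\le\frac12\E\ip g{\xi_i}^2\le\frac12$. Taylor's formula and
$|\log(1+z)-z|\le|z|^2$ for $|z|\le\frac12$ give $\Phi/\Phi_0=\exp(-iK_3/6+\zeta)$ with
$|\zeta|\le7K_4/24$, and \eqref{eq:pointwise} follows again.

The measure $\Delta^{-1}\Phi_0\cdot\mathrm{Law}(G)$ is the centered Gaussian law with
covariance $(I+\Sigma)^{-1}$. Write $\E'$ for its expectation. As $\|\xi_i\|\le b$,
\[
\E'K_4=3\sum_i\E\ip{\xi_i}{(I+\Sigma)^{-1}\xi_i}^2\le3b^2N.
\]
By Cauchy--Schwarz, $\ip v{\nabla K_3}^2\le9K_4\ip v{\Sigma v}$ for all $v$. Hence
$\|(I+\Sigma)^{-1/2}\nabla K_3\|^2\le9K_4$. Since $K_3$ is odd, the Gaussian Poincar\'e
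inequality gives $\E'K_3^2\le27b^2N$. By \eqref{eq:SG} and \eqref{eq:pointwise},
\[
|\Delta^{-1}\E\Phi(G)-1|\le\frac{\sqrt{27}}6\,b\sqrt N+6b^2N+e^{3b^2N/8}-1 .
\]
The right side is at most $2b\sqrt N$ when $b^2N\le1/36$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{lemma}[Local limit lemma]\label{lem:local}
For each $n$, let $\xi_i,b,W,\Sigma,N,\Delta$ be as in Lemma \ref{lem:det}, let $u$ be a
vector, and let $\varepsilon>0$. Suppose that, as $n\to\infty$,

(i) $\varepsilon\le C$ and $|\ip u{\xi_i}|\le C\varepsilon$ for all $i$;

(ii) $\xi_1,\dots,\xi_{n_1}$ are identically distributed, $n_1b^2\ge1$, and
$\ip u{\xi_1}/\varepsilon$ converges in law to a non-lattice variable;

(iii) $b^2(1+N)/\varepsilon^2\to0$.

Then, with $\sigma^2=\ip u{\Sigma(I+\Sigma)^{-1}u}$,
\begin{equation}\label{eq:local}
\frac\sigma\Delta\,\E\Big[e^{-\|W\|^2/2}\,\chi\Big(\frac N2-\ip uW-\frac{\|W\|^2}2\Big)\Big]
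\to\frac1{\sqrt{2\pi}}.
\end{equation}
\end{lemma}

\begin{proof}
All statements are for large $n$.

\underline{Step 1: the block.}
By (iii) we can choose an even integer $L\sim\sqrt{1+N}/(b\varepsilon)\to\infty$. Put
$\theta=Lb^2$. Then $\theta\to0$ and $L\le\theta n_1$. Let
\[
U=\sum_{i\le L}\xi_i,\qquad R=W-U,\qquad \omega^2=\Var\ip uU,
\]
and let $\Sigma_U,\Sigma_R$ be the covariances of $U$ and $R$. By (i)--(iii),
\begin{equation}\label{eq:scales}
\omega^2\asymp L\varepsilon^2,\qquad \frac{\omega^2}{1+N}\to\infty,\qquad
b\omega=o(\varepsilon),\qquad \tr\Sigma_U\le\theta,\qquad \Sigma_U\preceq\theta\Sigma .
\end{equation}
The map $A\mapsto A(I+A)^{-1}$ is operator monotone. Applying it to
$\Sigma\succeq\Sigma_U/\theta$ and to $(1-\theta)\Sigma\preceq\Sigma_R\preceq\Sigma$ gives
\begin{equation}\label{eq:sigmas}
\sigma^2\ge\frac{\omega^2}{2\theta},\qquad
(1-\theta)\sigma^2\le\ip u{\Sigma_R(I+\Sigma_R)^{-1}u}\le\sigma^2 .
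\end{equation}
For $z>0$ we also have
\begin{equation}\label{eq:dets}
e^{-z\theta}\det(I+z\Sigma)\le\det(I+z\Sigma_R)\le\det(I+z\Sigma).
\end{equation}

Define
\[
x=\frac N2-\ip uR-\frac{\|R\|^2}2,\qquad Y=\frac{\ip uR}\omega,\qquad
V=\ip R{\Sigma_UR},\qquad M=\ip{u+R}U,
\]
and the finite measure $\G[\,\cdot\,]=\frac\sigma{\omega\Delta}\E[e^{-\|R\|^2/2}\,\cdot\,]$.
Expanding $\|R+U\|^2$ shows that the left side of \eqref{eq:local} equals $\G[\omega Q]$,
where
\[
Q=\E\Big[e^{-\ip RU}e^{-(x-M)}\one\{x-M\ge\|U\|^2/2\}\,\Big|\,R\Big].
\]

\underline{Step 2: estimates for $\G$.}
For an operator $0\preceq A\preceq2I$, the pair $(A^{1/2}R,Y)$ is a sum of independent
centered vectors in a space with one more coordinate. Their squared diameters are at most
$2b^2+C/\omega^2$. The covariance of the pair has the same nonzero eigenvalues as
$\Sigma_R^{1/2}(A+\omega^{-2}u\otimes u)\Sigma_R^{1/2}$. Its effective dimension, the
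quantity called $N$ in Lemma \ref{lem:det}, is therefore at most $2N+1$. The product of
these two bounds tends to $0$. So Lemma \ref{lem:det} applies with vanishing error terms and
with determinant
\begin{equation}\label{eq:aug}
\det(I+\Sigma_R^{1/2}A\Sigma_R^{1/2})\,
\Big(1+\omega^{-2}\ip{\Sigma_R^{1/2}u}{(I+\Sigma_R^{1/2}A\Sigma_R^{1/2})^{-1}\Sigma_R^{1/2}u}\Big).
\end{equation}
For $A=I$ this is $(1+o(1))\sigma^2/(\omega\Delta)^2$, by \eqref{eq:sigmas} and
\eqref{eq:dets}. Part (2) of the lemma gives
\begin{equation}\label{eq:Glimit}
\G[\varphi(Y)]\to(2\pi)^{-1/2}.
\end{equation}

Next let $|\eta|\le\frac12$, $z=1-\eta$, $E=\Sigma_U/(4\theta)$ and $A=zI-E$. Then
$\tr E\le\frac14$ and $0\preceq A\preceq2I$. The second factor of \eqref{eq:aug} is at least
$c\sigma^2/\omega^2$. The first factor equals
\[
\det(I+z\Sigma_R)\,\det\big(I-E^{1/2}\Sigma_R(I+z\Sigma_R)^{-1}E^{1/2}\big)
\ge\det(I+z\Sigma_R)\Big(1-\frac{\tr E}z\Big)\ge c\det(I+z\Sigma).
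\]
Applying $\log(1-y)\ge-y-y^2$, $|y|\le\frac12$, to the eigenvalues of
$\eta\Sigma(I+\Sigma)^{-1}$ gives $\det(I+z\Sigma)\ge\Delta^{-2}e^{-\eta N-\eta^2N}$. Now use
part (1) of the lemma with the shifts $w=(0,j)$, $j\in\mathbb Z$, and sum with weights
$e^{-|j|/2}$. We obtain
\begin{equation}\label{eq:Gbound}
\G\Big[\exp\Big(\frac\eta2(\|R\|^2-N)+\frac V{8\theta}-\frac{|Y|}2\Big)\Big]\le Ce^{\eta^2N/2}.
\end{equation}
Taking $\eta=\pm1/(2\sqrt{1+N})$ yields
\begin{equation}\label{eq:Xi}
\G\big[e^{\Xi-|Y|/2}\big]\le C,\qquad
\Xi:=\frac{\big|\|R\|^2-N\big|}{4\sqrt{1+N}}+\frac V{8\theta}.
\end{equation}

\underline{Step 3: upper bounds for $Q$.}
In Steps 3 and 4, $R$ is fixed and expectations are over $U$. Write $U=U_1+U_2$, where each
part contains $L/2$ summands.

Suppose that $\|R\|\le\omega$. Then $|\ip R{\xi_i}|\le b\omega=o(\varepsilon)$. Hence the
summands of $M$ are bounded by $C\varepsilon$, and $\Var M\sim\omega^2$. If
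$|\ip v{\xi_1}|\le1$, then for $U'\in\{U,U_1,U_2\}$ and all $y\in\R$,
\begin{equation}\label{eq:conc}
\E\big[e^{\ip v{U'}}e^{-|y-\ip{u+R}{U'}|/2}\big]\le\frac C\omega\,e^{\ip v{\Sigma_Uv}}.
\end{equation}
To see this, tilt each summand by $e^{\ip v{\xi_i}}$. The total normalizing constant is at
most $e^{\ip v{\Sigma_Uv}}$, because $e^s\le1+s+s^2$ for $|s|\le1$. Each tilted density is at
least $e^{-2}$, so the tilted variance of $\ip{u+R}{U'}$ is at least $c\omega^2$. By the
Berry--Esseen theorem, every unit interval has tilted probability at most $C/\omega$.
Summing over unit intervals proves \eqref{eq:conc}.

For any $R$, with $\pm$ the sign of $x$, we have
$\chi(x-M)\le e^{-|x-M|/2}e^{-|x|/\omega}e^{\pm M/\omega}$, since $\omega\ge2$. Therefore
\[
Q\le e^{-|x|/\omega}\,\E\big[e^{\ip vU}e^{-|x-M|/2}\big],\qquad v=-R\pm(u+R)/\omega .
\]
If $\|R\|\le\omega$, then \eqref{eq:conc} applies and $\ip v{\Sigma_Uv}\le2V+C$. For general
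$R$, use Hoeffding's lemma and $|\ip v{\xi_i}|\le2b\|R\|+C\varepsilon/\omega$. This gives
\begin{equation}\label{eq:Qbound}
\omega Q\le Ce^{2V-|x|/\omega}\quad\text{if }\|R\|\le\omega,\qquad\qquad
Q\le Ce^{4\theta\|R\|^2-|x|/\omega}\quad\text{for all }R .
\end{equation}

\underline{Step 4: the limit of $Q$.}
We show that, along any sequence of vectors $R$ with $\|R\|\le\omega$ and $V\to0$,
\begin{equation}\label{eq:Qlimit}
\omega Q-\varphi(x/\omega)\to0.
\end{equation}
The variable $\ip{u+R}{\xi_1}/\varepsilon$ is centered and bounded, and it converges in law
to a non-lattice variable. So for each $a>0$ there is $c>0$ with
\[
|\E e^{is\ip{u+R}{\xi_1}}|\le e^{-cs^2\varepsilon^2},\qquad |s|\le a .
\]
For small $|s|\varepsilon$ this is Taylor's formula. For the other values it follows from
locally uniform convergence of characteristic functions, since $\varepsilon$ is bounded.

Let $\psi$ be continuous and integrable, with Fourier transform supported in $[-a,a]$. Then
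\[
\omega\,\E\psi(y-M)=\frac1{2\pi}\int\hat\psi(s/\omega)\,e^{isy/\omega}\,\E e^{-isM/\omega}\,ds
=\varphi(y/\omega)\int\psi+o(1)
\]
uniformly in $y$, by the central limit theorem and domination by $Ce^{-cs^2}$. The function
$\chi$ lies between two such functions $\psi$ whose integrals are arbitrarily close
\cite{GV}. Hence
\begin{equation}\label{eq:stone}
\sup_y|\omega\,\E\chi(y-M)-\varphi(y/\omega)|\to0 .
\end{equation}

It remains to remove $\ip RU$ and $\|U\|^2$ from $Q$. Put $Z_j=e^{-\ip R{U_j}}$. Then
$\E Z_j\ge1$ and $\E Z_j^2\le e^{4V}$, so $\E|Z_j-1|\to0$. We have
$|Z_1Z_2-1|\le|Z_1-1|Z_2+|Z_2-1|$. In the first term, condition on $U_1$ and apply
\eqref{eq:conc} to $U_2$ with $v=-R$. In the second, condition on $U_2$ and apply it to $U_1$
with $v=0$. This gives
\[
\E\big[|e^{-\ip RU}-1|\,\chi(x-M)\big]=o(1/\omega).
\]
For fixed $\delta>0$, the same conditioning gives
\[
\E\big[\chi(x-M)\one\{\|U\|^2>2\delta\}\big]
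\le\frac C\omega\sum_{j=1,2}\Pr[\|U_j\|^2>\delta/2]\le\frac{C\theta}{\delta\omega}=o(1/\omega).
\]
Consequently
\[
e^{-\delta}\,\E\chi(x-\delta-M)-o(1/\omega)\le Q\le\E\chi(x-M)+o(1/\omega).
\]
Apply \eqref{eq:stone} and let $\delta\to0$ to get \eqref{eq:Qlimit}.

\underline{Step 5: integration over $R$.}
By \eqref{eq:Glimit}, it suffices to prove $\G|\omega Q-\varphi(Y)|\to0$. From
\eqref{eq:scales},
\begin{equation}\label{eq:small}
|x/\omega+Y|=\frac{\big|\|R\|^2-N\big|}{2\omega}\le o(1)\,\Xi,\qquad V\le o(1)\,\Xi .
\end{equation}
Fix $K$ and let $E_K=\{\Xi\le K,\ |Y|\le K\}$. On $E_K$ we have $\|R\|\le\omega$, and
$\omega Q-\varphi(Y)\to0$ uniformly, by \eqref{eq:Qlimit} and \eqref{eq:small}. The mass
$\G[\one_{E_K}]$ is bounded by \eqref{eq:Xi}. So $E_K$ contributes $o(1)$.

By \eqref{eq:Qbound} and \eqref{eq:small}, both $\varphi(Y)$ and
$\omega Q\one\{\|R\|\le\omega\}$ are at most $Ce^{\Xi/2-|Y|}$. Outside $E_K$ this is at most
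$Ce^{-K/2}e^{\Xi-|Y|/2}$, whose integral is at most $Ce^{-K/2}$.

Finally, if $\|R\|>\omega$, the second bound in \eqref{eq:Qbound} gives
\[
\omega Q\le C\omega\,e^{\|R\|^2/8-|Y|}\le C\omega\,e^{-\omega^2/8}\,e^{\|R\|^2/4-|Y|/2}.
\]
By \eqref{eq:Gbound} with $\eta=\frac12$, the integral is at most
$C\omega e^{-\omega^2/8+3N/8}\to0$. Letting $K\to\infty$ completes the proof.
\end{proof}

We record an identity that is valid for every $\lambda>0$ and $t$. Put
\begin{equation}\label{eq:Wu}
W=\sqrt\lambda\,(S-\E_{f_\lambda}S),\qquad
u=\sqrt\lambda\,\E_{f_\lambda}S=\sqrt{m/\lambda}\,f_\lambda .
\end{equation}
Then $\sqrt m\ip{f_\lambda}S=(\|u\|^2+\lambda\|S\|^2-\|W\|^2)/2$ and
$J_\lambda=m\cD(f_\lambda)-\|u\|^2/2$. So \eqref{eq:tilt} becomes
\begin{equation}\label{eq:identity}
\beta_n(t)=e^{\lambda t/2-J_\lambda}\,
\E_{f_\lambda}\Big[e^{-\|W\|^2/2}\,\chi\Big(\frac{\lambda t-\|u\|^2}2-\ip uW-\frac{\|W\|^2}2\Big)\Big].
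\end{equation}
Under the tilt, $W$ is the sum of the centered versions of
$\rho_2\sqrt{\lambda/m}\,\phi(X_i)$ and $-\rho_1\sqrt{\lambda/m}\,\phi(Y_j)$. It satisfies the
hypotheses of Lemma \ref{lem:det} with
\begin{equation}\label{eq:params}
b^2=4\lambda/m,\qquad \Sigma=\lambda\Sigma_\lambda,\qquad N=N_\lambda .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $h=h_n$ and $\varepsilon=\varepsilon_n$. Since $T>0$, the space $\cH$ contains a
non-constant function. Thus $\cN$ is positive and nondecreasing, and Assumption
\ref{as:dep}(c) gives $\cK(\lambda)\to0$. The signed measure $p_h-q_h$ annihilates $\cH$ and
the constants, and hence, by approximation, also $h$. Taylor's formula at $h$ therefore
gives, for $f\in\cH$,
\begin{equation}\label{eq:taylor}
\begin{aligned}
&0\le\cD(h)-\cD(f)\le\tfrac18(\osc(f-h))^2,\\
&\cD(h)-\cD(f)\ge c\Var_p(f-h)\qquad\text{if }\osc(f-h)\le2\varepsilon .
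\end{aligned}
\end{equation}
The last inequality holds because all tilts of $p$ along the segment from $h$ to $f$ have
density at least $c$ with respect to $p$. In particular $D=\cD(h)<\infty$.

\underline{Existence of $\lambda_n$.}
By strong concavity $f_\lambda$ is continuous in $\lambda$, and so is the left side of
\eqref{eq:saddle}. It tends to $0$ as $\lambda\to\infty$, by \eqref{eq:Gamma} and
$\|f_\lambda\|^2\le2\lambda D$. Since $\nabla\cD$ is $1$-Lipschitz,
$\sqrt T\le\|f_\lambda\|/\lambda+\|f_\lambda\|$. So the left side of \eqref{eq:saddle} is at
least $mT/(1+\lambda)^2$. Hence a solution exists once $mT>t_n$, and all solutions tend to
infinity. From now on $\lambda=\lambda_n$, $\cK=\cK(\lambda)$ and $\cN=\cN(\lambda)$.

\underline{Localization of $f_\lambda$.}
The convex function $F(f)=\cD(h)-\cD(f)+\|f\|^2/(2\lambda)$ is minimized at $f_\lambda$. We
have $\cK>0$, since the elements of $\cL$ are not constant. Choose $f^\circ\in\cH$ with
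\[
(\osc(f^\circ-h))^2+\|f^\circ\|^2/\lambda\le2\varepsilon^2\cK .
\]
Then $F\le\varepsilon^2\cK$ at $f^\circ$, and hence on the whole segment from $f^\circ$ to
$f_\lambda$. On this segment $\|f\|^2/\lambda\le2\varepsilon^2\cK$. At any point of it with
$\osc(f-f^\circ)\le\varepsilon$, \eqref{eq:taylor} gives $\Var_p(f-h)\le C\varepsilon^2\cK$,
and so
\[
(\osc(f-f^\circ))^2\le\cN\,\big(\Var_p(f-f^\circ)+\|f-f^\circ\|^2/\lambda\big)
\le C\varepsilon^2\cN\cK=o(\varepsilon^2).
\]
By continuity, $\osc(f-f^\circ)$ never reaches $\varepsilon$ on the segment. We conclude that
\begin{equation}\label{eq:loc}
\osc(f_\lambda-h)=o(\varepsilon),\qquad \|f_\lambda\|^2/\lambda\le2\varepsilon^2\cK .
\end{equation}

\underline{Hypotheses of Lemma \ref{lem:local}.}
Use \eqref{eq:Wu} and \eqref{eq:params}. The variables $\ip u{\xi_i}$ are the centered
versions of $\rho_2f_\lambda(X_i)$ and $-\rho_1f_\lambda(Y_j)$. So (i) follows from
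\eqref{eq:loc}.

For (ii), note that $n_1b^2=4\lambda/\rho_2\ge1$. By compactness it is enough to prove the
theorem along subsequences on which $\varepsilon_n$ converges and $\ell_n\to\ell\in\cL$. By
\eqref{eq:loc}, $\ip u{\xi_1}/\varepsilon$ then converges in law to a positive multiple of
$\ell(X)-\E\ell(X)$, where the law of $X$ is equivalent to $p$. This limit is non-lattice.

For (iii), \eqref{eq:loc} gives $\Sigma_\lambda\succeq cC_p$, so
$N_\lambda\le C\tr[\Sigma_\lambda(C_p+I/\lambda)^{-1}]$. The operator $\Sigma_\lambda$ is an
average of operators $\frac12v\otimes v$ with $v=\phi(x)-\phi(y)$. By the definition of
$\cN$,
\begin{equation}\label{eq:leverage}
\cN(\lambda)=\sup_{v=\phi(x)-\phi(y)}\ip v{(C_p+I/\lambda)^{-1}v}.
\end{equation}
Thus $N_\lambda\le C\cN$. Since $N_\lambda/\lambda\to0$ by \eqref{eq:Gamma}, equations
\eqref{eq:saddle} and \eqref{eq:loc} give
$\lambda t_n/2\le m\|f_\lambda\|^2/\lambda\le2m\varepsilon^2\cK$. Therefore
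\[
\frac{b^2(1+N_\lambda)}{\varepsilon^2}=\frac{4\lambda(1+N_\lambda)}{m\varepsilon^2}
\le C\cK(1+\cN)\to0 .
\]

Equation \eqref{eq:saddle} says that $\lambda t_n-\|u\|^2=N_\lambda$, and the $\sigma$ of
Lemma \ref{lem:local} equals $\sigma_\lambda$. Inserting \eqref{eq:local} into
\eqref{eq:identity} proves \eqref{eq:main}. Finally, $C_p\ne0$, because $\cH$ approximates a
function that is non-lattice under $p$. So $t_{n,\alpha}$ satisfies \eqref{eq:regime}.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:finite} and Corollary \ref{cor:second}}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
(1) On the event $\|S\|\le r$ we have $\ip fS\le r\|f\|$, so \eqref{eq:tilt} gives the first
bound. The second follows from \eqref{eq:identity}, $\chi\le1$, \eqref{eq:params} and Lemma
\ref{lem:det}(1).

(2) We may assume that $\cI_n(r-2\delta)<\infty$. The continuous concave function
$m\cD(f)-(r-\delta)\sqrt m\|f\|$ is at most $\cI_n(r-2\delta)-\delta\sqrt m\|f\|$. So it has a
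maximizer $f\in\cH$. By \eqref{eq:grad}, the optimality conditions for $v=\E_fS$ are
\[
\|v\|\le r-\delta,\qquad \ip fv=(r-\delta)\|f\| .
\]
If $\|S-v\|\le\delta$, then $\|S\|\le r$ and $\ip fS\ge(r-2\delta)\|f\|$. Hence \eqref{eq:tilt}
gives
\[
\beta_n(r^2)\ge e^{-\cI_n(r-2\delta)}\,{\Pr}_f[\|S-v\|\le\delta].
\]
Apply Lemma \ref{lem:det}(2) to $\sqrt\lambda(S-v)$. By \eqref{eq:Gamma}, here
$b^2N\le4\lambda\Gamma(\lambda)/m\le1/36$. We get
\[
{\Pr}_f[\|S-v\|\le\delta]\ge\E_fe^{-\lambda\|S-v\|^2/2}-e^{-\lambda\delta^2/2}
\ge\big(\tfrac23-e^{-3/2}\big)e^{-\Gamma(\lambda)/2}\ge\tfrac13e^{-\Gamma(\lambda)/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:second}]
The function $B_n=mD-\cI_n$ is concave and nondecreasing, with $B_n(0)=0$. As above, the
infimum defining $B_n(r)$ is attained at some $f$ with $\|\E_fS\|\le r$. Since $\nabla\cD$ is
$1$-Lipschitz, $\sqrt{mT}\le r+\sqrt m\|f\|$. Thus $B_n(r)\ge r(\sqrt{mT}-r)\to\infty$.

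Fix $\lambda$ so large that $2\delta<r$. Since $T\le4$, we have $m\to\infty$. For large $n$,
Theorem \ref{thm:finite} gives
\[
B_n(\sqrt{t_n}-2\delta)-\tfrac12\Gamma(\lambda)-\log3\le\log\beta_n(t_n)+mD\le B_n(\sqrt{t_n}).
\]
By concavity, $B_n(s)/B_n(r)$ lies between $s/r$ and $1$. Divide by $B_n(r)$, let
$n\to\infty$, and then let $\lambda\to\infty$. This proves the expansion.

Now fix $p,q,\rho_1$. For every $f$ we have $B_n(r)/m\le D-\cD(f)+o(1)$, so $B_n(r)=o(m)$. For
every maximizer $f$ of $\cD$ we have $B_n(r)\le r\sqrt m\|f\|$. Conversely, suppose that
$B_n(r)/\sqrt m\to ra<\infty$ along a subsequence. The minimizers $f_n$ then satisfy
$\limsup\|f_n\|\le a$ and $\cD(f_n)\to D$. A continuous concave function is weakly upper
semicontinuous. So a weak limit point of $f_n$ maximizes $\cD$ and has norm at most $a$.
\end{proof}

\section{Proofs in Sections \ref{sec:perm} and \ref{sec:app}}

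\subsection{Proof of Proposition \ref{prop:perm}}

\begin{proof}
(1) By symmetry assume $n_1\le n_2$. Let $\hat\nu$ be the pooled empirical measure. Given
$\hat\nu$, the relabeled statistic is
\[
S'=m^{-1/2}\sum_{i\le n_1}(\phi(Z_i)-\mu_{\hat\nu}),
\]
where the $Z_i$ are drawn from the pooled sample without replacement. The expectation of a
convex function of such a sum is at most its value under sampling with replacement
\cite[Theorem 4]{Hoeffding}; the proof there applies to vectors without change. With
replacement, $\E\|S'\|\le\sqrt{n_1/m}\le\sqrt2$, and changing one draw changes $\|S'\|$ by at
most $2/\sqrt m$. The bounded differences inequality gives
$\E e^{s\|S'\|}\le e^{\sqrt2s+s^2}$ for $s\ge0$. Markov's inequality yields
$\Pr[\|S'\|>\bar r\mid\hat\nu]\le\alpha$.

(2) First consider deterministic pooled samples with $\hat\nu\to\nu$ weakly. The covariance
of $S'$ is $\frac n{n-1}C_{\hat\nu}$, which tends to $C_\nu$ in trace norm. The
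one-dimensional projections of $S'$ are asymptotically normal, by the central limit theorem
for sampling from bounded finite populations \cite{Hajek}. So $S'$ converges in law to the
centered Gaussian vector with covariance $C_\nu$. As $C_\nu\succeq cC_p\ne0$, its squared norm
has a continuous, strictly increasing distribution function on $(0,\infty)$. Hence
$\hat t\to t_\alpha(\nu)$.

Put $r=\sqrt{t_\alpha(\nu)}$ and fix $0<\delta<r$. By the preceding paragraph, there is a weak
neighborhood $O$ of $\nu$ such that $|\sqrt{\hat t}-r|\le\delta$ whenever $\hat\nu\in O$ and $n$
is large. We may take $O$ to be defined by finitely many continuous functions. Hoeffding's
inequality then gives $\Pr_{h_n}[\hat\nu\notin O]\le e^{-cn}$ for large $n$. On the event
$\|S\|\le\bar r$,
\[
\int h_n\,d(\hat p-\hat q)\le\inf_{f\in\cH}\Big\{\osc(h_n-f)+\frac{\bar r\|f\|}{\sqrt m}\Big\}
\le C\sqrt{\cK(m)}\to0 .
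\]
Since $\cD(h_n)=D$, \eqref{eq:tilt} gives
$\Pr[\|S\|\le\bar r,\ \hat\nu\notin O]\le e^{-mD-cn}$. By (1) we have $\hat t\le\bar r^2$ and
$r\le\bar r$. Therefore
\[
\beta_n((r-\delta)^2)-e^{-mD-cn}\le\Pr[mT_n\le\hat t\,]\le\beta_n((r+\delta)^2)+e^{-mD-cn}.
\]
Apply Corollary \ref{cor:second} to both sides, use concavity of $B_n$, and let $\delta\to0$.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:examples} and Corollary \ref{cor:rank}}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
(1) Let $\cH_0$ be as in Corollary \ref{cor:rank}. Its orthogonal complement consists of the
constant functions in $\cH$. Let $\cL$ be the unit sphere of $\cH_0$. The level sets of a
non-constant analytic function have Lebesgue measure zero. So each $\ell\in\cL$ has no atoms
under $p$, which gives (b). By compactness, $\Var_p\ell\ge c$ on $\cL$, so $\cN$ is bounded.
Also $\cK(\lambda)\le1/\lambda$, which gives (c).

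For (a), the measures $p\wedge q_n$ have mass at least some $a>0$. By compactness of $\cL$ and
the absence of atoms, there is $\delta>0$ with $p(|\ell-y|\le\delta)\le a/4$ for all
$\ell\in\cL$ and $y\in\R$. Take $y$ to be a median of $\ell$ under $p\wedge q_n$. Then
$p(\ell\le y-\delta)\ge a/4$ and $q_n(\ell\ge y+\delta)\ge a/4$. For $s\ge0$ it follows that
\[
\cD(s\ell)\le-2\delta s+\frac{\log(4/a)}{\rho_1\rho_2}.
\]
So $\cD$ has a maximizer $f^*$ in $\cH_0$, with norm bounded in $n$. It is unique by strict
concavity, and nonzero because $T>0$. The gradient $\nabla\cD(f^*)$ lies in $\cH_0$, so it
vanishes. Take $h_n=f^*$ and $\varepsilon_n=\|f^*\|$.

In cases (2)--(4) we take $h_n=\log(p/q_n)$ up to a constant, so (a) holds. A non-constant
continuous function on a connected support is non-lattice, which gives (b) for the sets $\cL$
below.

(2) Take $\cL=\{\ell\}$ and $\varepsilon_n=\tau_n$. Then $\cK(\lambda)\le\|\ell\|^2/\lambda$. The
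null space of $C_p$ consists of constant functions, so it is orthogonal to every
$v=\phi(x)-\phi(y)$. Thus $\ip v{(I+\lambda C_p)^{-1}v}$ decreases to $0$, uniformly in $x,y$ by
Dini's theorem. By \eqref{eq:leverage}, $\cN(\lambda)=o(\lambda)$, and (c) follows.

For (3) and (4), take $\varepsilon_n=\tau_n$ and $\cL=\{\ell_\tau:0\le\tau\le1\}$, where
\[
\ell_\tau=-\int_0^1\frac{g}{p+\theta\tau g}\,d\theta,
\qquad\text{so that}\qquad \tau\ell_\tau=\log\frac p{p+\tau g}.
\]
This set is compact in $C(\Omega)$ and bounded in $C^\gamma(\Omega)$, and each of its elements
takes both signs. Decreasing $\gamma$ if necessary, assume that it is not an integer, and in
case (3) that $\gamma<s$. Extend the elements of $\cL$ to functions on $\R^d$ with a common
compact support and bounded $C^\gamma$ norms. Let $\ell^\Lambda$ be a smooth Fourier cutoff of
$\ell$ at frequency $\Lambda$. The standard Littlewood--Paley estimates give, uniformly on
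$\cL$,
\[
\|\ell-\ell^\Lambda\|_\infty\le C\Lambda^{-\gamma},\qquad
\|\ell^\Lambda\|_{L^2}\le C,\qquad
\|\ell^\Lambda\|_{W^{s,2}}\le C\Lambda^{s-\gamma}\quad(s>\gamma).
\]
Since $p$ is bounded below, we also have $\|f-\E_pf\|_{L^2(\Omega)}^2\le C\Var_pf$.

(3) Taking $\Lambda=\lambda^{1/(2s)}$ gives $\cK(\lambda)\le C\lambda^{-\gamma/s}$. Apply the
Gagliardo--Nirenberg inequality
$\|w\|_\infty\le C\|w\|_{L^2}^{1-d/(2s)}\|w\|_{W^{s,2}}^{d/(2s)}$ to $w=f-\E_pf$. It gives
$\cN(\lambda)\le C\lambda^{d/(2s)}$. The product tends to $0$ because $\gamma>d/2$.

(4) The elements of $\cH$ are the real functions $f(x)=\E[w(Z)e^{iZ\cdot x}]$, where $Z$ is
centered Gaussian with covariance $A$, and $\|f\|^2$ is the least possible value of
$\E|w(Z)|^2$. Hence $\|\ell^\Lambda\|^2\le Ce^{C\Lambda^2}$. Taking $\Lambda=c\sqrt{\log\lambda}$
with $c$ small gives $\cK(\lambda)\le C(\log\lambda)^{-\gamma}$.

Expanding the exponential shows that, on $\Omega$, each $f\in\cH$ is uniformly within
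$C^j(j!)^{-1/2}\|f\|\le C'2^{-j}\|f\|$ of a polynomial of degree less than $j$. Such
polynomials $P$ satisfy $\|P\|_\infty\le j^d\|P\|_{L^2(\Omega)}$, by expansion in Legendre
polynomials. Therefore
\[
\osc f\le Cj^d\big(\sqrt{\Var_pf}+2^{-j}\|f\|\big).
\]
With $j=\lceil\log_2\lambda\rceil$ we get $\cN(\lambda)\le C(\log\lambda)^{2d}$. The product tends
to $0$ because $\gamma>2d$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rank}]
Existence, uniqueness and boundedness of $f^*$ were shown above. Let $\lambda$ solve
\eqref{eq:saddle}. We have $f_\lambda\in\cH_0$ and $\|f_\lambda\|\le\|f^*\|\le C$. So
$cI\preceq\Sigma(f)\preceq I$ on $\cH_0$ for $f$ on the segment from $f_\lambda$ to $f^*$. Put
\[
v=\sqrt m\,f_\lambda/\lambda,\qquad w=\sqrt m\,(f^*-f_\lambda),
\qquad\text{so that}\qquad \kappa e=\lambda v+w .
\]
Since $N_\lambda\le K$, \eqref{eq:saddle} gives $\|v\|=r+O(1/\lambda)$.

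We have $v=\sqrt m(\nabla\cD(f_\lambda)-\nabla\cD(f^*))=\bar\Sigma w$, where $\bar\Sigma$ is the
average of $\Sigma(f)$ over the segment. Thus $w$ is bounded. The segment then has length
$O(m^{-1/2})$, and $\Sigma(f)=\Sigma_*+o(1)$ on it. It follows that
\[
\kappa=\lambda r+O(1),\qquad v=re+o(1),\qquad w=r\Sigma_*^{-1}e+o(1).
\]
With $a=\ip e{\Sigma_*^{-1}e}$, Taylor's formula gives
\[
m\cD(f_\lambda)=mD-\tfrac12r^2a+o(1),\qquad \lambda\|v\|=\|\kappa e-w\|=\kappa-ra+o(1).
\]
Therefore
\[
\frac{\lambda r^2}2-J_\lambda
=-m\cD(f_\lambda)+r\lambda\|v\|+\frac\lambda2(r-\|v\|)^2
=-mD+r\kappa-\tfrac12r^2a+o(1).
\]
Finally, $\sigma_\lambda^2\sim\lambda\|v\|^2\sim r\kappa$ and
$\det(I+\lambda\Sigma_\lambda)\sim(\kappa/r)^K\det\Sigma_*$. Substituting into \eqref{eq:main}
proves the corollary.
\end{proof}

\end{document}
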